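\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem*{Notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\let\phi\varphi
\let\tilde\widetilde
\allowdisplaybreaks

\title{Dimension-Dependent R\'enyi Entropy Power Inequalities\\
\emph{via} Normal Transport with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi entropy power inequalities with exponent $\alpha$ or constant $c$ that follow
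from Young's inequality were recently shown to be optimal among those valid in all
dimensions. We improve them in a given dimension $n$, for arbitrary densities when the
order is $r>1$ and for log-concave densities when $r<1$. For fixed $n$ and a fixed number
$m$ of variables, the optimal values as $r\to1$ are
$\alpha=1+\frac{n+2}{24\log2}(r-1)^2$ and $c=1-\frac{n+2}{8}\frac{m-1}{m+1}(r-1)^2$, up to
$o((r-1)^2)$, whereas the dimension-free values lose a term linear in $|r-1|$. For $r$ in a
fixed neighborhood of $1$, both optimal losses are of order $\min\{n(r-1)^2,|r-1|\}$,
uniformly in $n$ and $m$. For each fixed $r>1$, the optimal exponent is also determined up
to $o(1/n)$ as $n\to\infty$.
\end{abstract}

\section{Introduction}

Shannon's entropy power inequality (EPI)~\cite{Shannon} says that the entropy power is
superadditive over independent variables $X_1,\dots,X_m\in\R^n$. This is no longer true for
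the R\'enyi entropy power $N_r$ of order $r\ne1$~\cite{BM,LMM}, and two substitutes have
been studied:
\begin{equation}\label{epi}
N_r\Bigl(\sum_{i=1}^mX_i\Bigr)\ge c\sum_{i=1}^mN_r(X_i)
\qquad\text{and}\qquad
N_r^\alpha\Bigl(\sum_{i=1}^mX_i\Bigr)\ge\sum_{i=1}^mN_r^\alpha(X_i).
\end{equation}
For $r>1$, the first is due to Bobkov and Chistyakov~\cite{BC} and was sharpened by Ram and
Sason~\cite{RS}; the second is due to Bobkov and Marsiglietti~\cite{BM} and was sharpened
by Li~\cite{Li}. Marsiglietti and Melbourne~\cite{MM} treated $r<1$ for log-concave
densities. Rioul~\cite{Rioul18} proved the inequality of Dembo, Cover and
Thomas~\cite{DCT} by normal transport and deduced all these results from it, for any $m$.
The resulting exponent $\alpha(r)$ and constant $c_m(r)$ do not depend on $n$. Near $r=1$,
\begin{equation}\label{known}
\alpha(r)=1+\frac{|r-1|}{4\log2}+O\bigl((r-1)^2\bigr),\qquad
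c_m(r)=1-\frac{m-1}{2m}|r-1|+O\bigl((r-1)^2\bigr).
\end{equation}

Wu and Li~\cite{WuLi} have just shown that $\alpha(r)$ and $c_m(r)$ are the limits, as
$n\to\infty$, of the optimal values $\alpha_n(r)$ and $c_{n,m}(r)$ in dimension $n$, and
that they are not optimal in any finite dimension. The question is then how much can be
gained. There is no obvious candidate for the extremal densities: generalized Gaussians were
conjectured in~\cite{WM} to play this role, which was disproved in~\cite{JLPP}.

We answer the question in three regimes. Throughout, the densities are those considered
in~\cite{Rioul18,WuLi}: arbitrary for $r>1$, log-concave for $r<1$.
\begin{itemize}
\item For fixed $n,m$ and $r\to1$, the linear terms in~\eqref{known} disappear
(Corollary~\ref{cor}):
\begin{equation}\label{main}
\begin{aligned}
\alpha_n(r)&=1+\frac{n+2}{24\log2}(r-1)^2+o\bigl((r-1)^2\bigr),\\
c_{n,m}(r)&=1-\frac{n+2}{8}\,\frac{m-1}{m+1}(r-1)^2+o\bigl((r-1)^2\bigr).
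\end{aligned}
\end{equation}
This comes from an asymptotically sharp extension of the Dembo--Cover--Thomas inequality to
orders that do not satisfy Young's relation (Theorem~\ref{thmsharp}).
\item For $|r-1|$ below an absolute constant and all $n,m$, both $\alpha_n(r)-1$ and
$1-c_{n,m}(r)$ are within absolute constant factors of $\min\{n(r-1)^2,|r-1|\}$
(Theorem~\ref{thmunif}).
\item For fixed $r>1$ and $n\to\infty$, one has
$\frac1{\alpha_n(r)}=\frac1{\alpha(r)}+\frac{\log n+\kappa(r)+o(1)}{n\log2}$ with an
explicit $\kappa(r)$ (Theorem~\ref{thmhigh}).
\end{itemize}

It was observed in~\cite{RS,Rioul18} that the known proofs chain two inequalities whose
equality cases are incompatible. Our first two results make this observation quantitative.
We follow Rioul's transport argument~\cite{Rioul17,Rioul18}, which is related to Barthe's
proof of Young's inequality~\cite{Barthe}, and keep the two terms that it discards. One of
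them was used by Courtade, Fathi and Pananjady~\cite{CFP} for the stability of Shannon's
EPI. Diagonalizing a second variation in Hermite polynomials is standard (see,
e.g.,~\cite{Christ}), and the influence of the fourth cumulant on R\'enyi entropy is known
from the expansions in~\cite{BMclt}. The two ingredients of~\cite{Rioul17} are needed in
the following form.

\begin{Notation}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $p'=p/(p-1)$. The variable
$X^*$ is standard normal in $\R^n$, with density $\gamma$. We put $\eps=r-1$ and
$\nu=|r'|$. The weights $\lambda=(\lambda_1,\dots,\lambda_m)$, $m\ge2$, are positive with
sum $1$, and $\sigma_k=\sum_i\lambda_i^k$, $H(\lambda)=-\sum_i\lambda_i\log\lambda_i$. For
$m=2$ we identify $\lambda$ with $\lambda_1$. The letter $C$ denotes positive absolute
constants, which may change from line to line.
\end{Notation}

\begin{Lemma}[Radial Normal Transport]\label{transport}
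Let $f$ be a positive continuous radial density and $p>0$. There is a $C^1$ diffeomorphism
$T(z)=\tau(|z|)z/|z|$ of $\R^n$, with $\tau'>0$, that maps $\mathcal N(0,\I/p)$ to $f$. Its
Jacobian matrix $T'$ is symmetric, with eigenvalues $\tau'(|z|)$ (once) and $\tau(|z|)/|z|$
($n-1$ times).
\end{Lemma}
\noindent The function $\tau$ is obtained by matching the probabilities of centered balls.

\begin{Lemma}[Normal Rotation]\label{rotation}
Apply to $(z_1,\dots,z_m)\in(\R^n)^m$ an orthogonal $m\times m$ matrix with first row
$(\sqrt{\lambda_i})_i$, chosen continuously in $\lambda$. Call the new coordinates
$x=\sum_i\sqrt{\lambda_i}z_i$ and $y\in\R^{(m-1)n}$, so that $z_i-\sqrt{\lambda_i}x$ is a
linear function of $y$. If $\tilde X\sim\mathcal N(0,\I/r)$ and
$\tilde Y\sim\mathcal N(0,\I)$ are independent, the variables $Z_i$ corresponding to
$(x,y)=(\tilde X,\tilde Y)$ are jointly normal with
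\[
\mathrm{Cov}(Z_i,Z_j)=\bigl(\one_{i=j}-\sqrt{\lambda_i\lambda_j}/r'\bigr)\I .
\]
\end{Lemma}
\noindent This is immediate from $1/r=1-1/r'$.

Section~\ref{secprelim} collects definitions and standard facts. Section~\ref{secrem}
derives the remainder in the Dembo--Cover--Thomas inequality, and Section~\ref{seccomp}
uses it to compare entropies of different orders. Orders near one are treated in
Section~\ref{secone}, and high dimensions, by a separate argument, in
Section~\ref{sechigh}. Section~\ref{secconc} lists what remains open.

\section{Preliminary Definitions and Properties}\label{secprelim}

\begin{Definition}[R\'enyi Entropy and Escort Density]
If $X$ has density $f$ and $p\ne1$, then $h_p(X)=-p'\log\|f\|_p$ and
$N_p(X)=e^{2h_p(X)/n}$. The escort variable $X_p$ has density $f_p=f^p/\|f\|_p^p$. In
particular $\gamma_p$ is the density of $\mathcal N(0,\I/p)$.
\end{Definition}

\begin{Definition}[Optimal Constants]
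A variable is \emph{admissible} if its density lies in $L^r(\R^n)$ when $r>1$, or is
log-concave when $0<r<1$. For independent admissible variables, $c_{n,m}(r)$ is the largest
constant in~\eqref{epi}, $\alpha_n(r)$ is the smallest exponent valid for $m=2$ (hence, by
iteration, for all $m$), and
\[
A_n(\lambda)=\frac2n\inf\Bigl\{h_r\Bigl(\sum_i\sqrt{\lambda_i}X_i\Bigr)
-\sum_i\lambda_ih_r(X_i)\Bigr\}.
\]
\end{Definition}

\begin{Lemma}[Linearization {\cite[Section~5]{Rioul18}}]\label{linear}
The inequality $N_r^\alpha(\sum_iX_i)\ge c\sum_iN_r^\alpha(X_i)$ holds for all independent
admissible $X_1,\dots,X_m$ if and only if
$\alpha A_n(\lambda)\ge\log c+(1-\alpha)H(\lambda)$ for all $\lambda$. Moreover, with $r_i$
defined by $r_i'=r'/\lambda_i$,
\begin{equation}\label{A}
0\ge A_n(\lambda)\ge A(\lambda):=\nu\Bigl(\frac{\log r}r-\sum_i\frac{\log r_i}{r_i}\Bigr).
\end{equation}
\end{Lemma}
\noindent Hence
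\begin{equation}\label{opt}
\log c_{n,m}(r)=\inf_\lambda A_n(\lambda),\qquad
\frac1{\alpha_n(r)}=1+\inf_{0<\lambda<1}\frac{A_n(\lambda)}{H(\lambda)} .
\end{equation}
Replacing $A_n$ by $A$ gives $c_m(r)$ and $\alpha(r)$. Both infima are then attained at
equal weights.

\begin{Lemma}[Rearrangement~\cite{WM}]
Replacing the densities of independent $X_1,\dots,X_m$ by their spherically symmetric
decreasing rearrangements preserves their R\'enyi entropies and does not increase
$h_r(\sum_iX_i)$.
\end{Lemma}
Rearrangement preserves log-concavity, by the Brunn--Minkowski inequality. Adding a small
normal noise preserves admissibility and radial monotonicity. It also changes the entropies
arbitrarily little, by $L^p$ convergence for orders $>1$ and by dominated convergence in
the log-concave case. In proving lower bounds we may thus assume that the $X_i$ are
\emph{regular}: admissible, with positive continuous radially nonincreasing densities.

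We recall some Gaussian calculus~\cite[Chapter~1]{Nualart}. Write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of
$L^2(\gamma)$. The Hermite polynomial
\[
L(z)=|z|^4-2(n+2)|z|^2+n(n+2)
\]
has $\|L\|^2=8n(n+2)$. For $n<s'^2$ it appears in the orthogonal expansion
\begin{equation}\label{hermite}
u_s:=\frac{\gamma_s}{\gamma}=1-\frac{|z|^2-n}{2s'}+\frac{L(z)}{8s'^2}+\cdots,
\end{equation}
whose term of degree $2k$ has squared norm $\binom{n/2+k-1}{k}s'^{-2k}\le(n/s'^2)^k$. For
i.i.d.\ standard normal $X_j^*$, the operator
$P_i\phi(x)=\E[\phi(X_i^*)\mid\sum_j\sqrt{\lambda_j}X_j^*=x]$ multiplies Hermite
polynomials of degree $k$ by $\lambda_i^{k/2}$. Finally, let $v$ be a vector field in the
Sobolev space $H^1(\gamma)$ with symmetric Jacobian $v'$. Then $\delta v=z\cdot v-\dv v$
satisfies
\begin{equation}\label{delta}
\langle\delta v,a\rangle=\langle v,\nabla a\rangle\quad(a\in H^1(\gamma)),\qquad
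\|\delta v\|^2=\|v\|^2+\|v'\|^2,
\end{equation}
where matrices carry the Hilbert--Schmidt norm, also written $|\cdot|$.

\section{The Dembo--Cover--Thomas Inequality with Remainder}\label{secrem}

In Sections~\ref{secrem}--\ref{secone} we assume $0<|\eps|\le\eps_0$, a sufficiently small
absolute constant. Let $X_i\sim f_i$ be independent and regular, and let $g$ be the density
of $S=\sum_i\sqrt{\lambda_i}X_i$. The inequality of~\cite{DCT} states that
\[
D:=h_r(S)-h_r(X^*)-\sum_i\lambda_i\bigl(h_{r_i}(X_i)-h_{r_i}(X^*)\bigr)\ge0 .
\]
In Lemma~\ref{rotation} one has $Z_i\sim\gamma_{r_i}$. Let $T_i$ be the radial transport
from $\gamma_{r_i}$ to the escort density $(f_i)_{r_i}$, and define
\begin{gather*}
\ell_i=\log\det T_i'(z_i),\qquad \Theta=\sum_i\sqrt{\lambda_i}\,T_i(z_i),\qquad
\Theta'=\frac{\partial\Theta}{\partial x}=\sum_i\lambda_iT_i'(z_i),\\
\Delta=\log\det\Theta'-\sum_i\lambda_i\ell_i\ \ge0,\qquad
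\psi=\frac{g_r(\Theta)\det\Theta'}{\gamma_r(x)} .
\end{gather*}
Inside expectations these functions are evaluated at $(Z_1,\dots,Z_m)$. For fixed $y$, the
map $x\mapsto\Theta$ is the gradient of a superlinear function with positive definite
Hessian, hence a diffeomorphism of $\R^n$. Therefore
\begin{equation}\label{cond}
\E\bigl[\psi\,a(\Theta)\mid\tilde Y\bigr]=\int a\,g_r
\end{equation}
for every bounded $a$. In particular $\E\psi=1$.

\begin{Lemma}[Remainder]\label{remainder}
One has $D\ge\E\rho$, where $\rho=\psi-1+\nu\bigl(1-\psi^{1/\nu}e^{-\Delta/\nu}\bigr)$.
Moreover
\begin{equation}\label{rho}
\rho\ge(\sqrt\psi-1)^2\qquad\text{and}\qquad\rho\ge\tfrac14\min\{\Delta,\nu\}.
\end{equation}
\end{Lemma}

\begin{proof}
The transport equation $(f_i)_{r_i}(T_i)\,e^{\ell_i}=\gamma_{r_i}$ can be written
\[
f_i(T_i)\,e^{\ell_i}
=\frac{\|f_i\|_{r_i}}{\|\gamma\|_{r_i}}\,\gamma\,e^{\lambda_i\ell_i/r'} .
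\]
As in~\cite{Rioul18}, start from $\|g\|_r=\E\,g_r^{1/r'}(S)$, substitute $T_i(z_i)$ for the
$i$th variable, and rotate. Since $\gamma(x)=\|\gamma\|_r\,\gamma_r(x)^{1-1/r'}$, this
gives
\[
\|g\|_r=\|\gamma\|_r\prod_i\frac{\|f_i\|_{r_i}}{\|\gamma\|_{r_i}}\;
\E\bigl[(\psi e^{-\Delta})^{1/r'}\bigr],\qquad\text{that is,}\qquad
D=-r'\log\E\bigl[(\psi e^{-\Delta})^{1/r'}\bigr].
\]
Thus $D\ge-\nu\log\E[(\psi e^{-\Delta})^{1/\nu}]$, with equality if $r>1$ and by Jensen's
inequality if $r<1$. Now $-\log u\ge1-u$ and $\E\psi=1$ give $D\ge\E\rho$.

The first bound in~\eqref{rho} holds because $\Delta\ge0$, $\nu\ge2$, and
$\nu(1-\psi^{1/\nu})$ is nondecreasing in $\nu$. For the second, minimizing over $\psi$
gives $\rho\ge(\nu-1)(1-e^{-\Delta/(\nu-1)})$.
\end{proof}

The remainder controls the fluctuations of each $\ell_i$. Let $\mu_i$ be a median of
$\ell_i(Z_i)$, and set
\[
\omega(u)=\min\{u^2/n,\,|u|,\,\nu\},\qquad
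\cE_i=\E\bigl[\omega(\ell_i-\mu_i)\one_{|Z_i|^2\le\nu}\bigr].
\]
Note that $\omega(u+v)\le4\omega(u)+4\omega(v)$.

\begin{Lemma}[Fluctuations of the Jacobians]\label{fluct}
If $10n\le\nu$, then
\[
\sum_i\lambda_i(1-\lambda_i)\cE_i+\sum_{i,j}\lambda_i\lambda_j\,\omega(\mu_i-\mu_j)\le CD .
\]
\end{Lemma}

\begin{proof}
Put $\bar\ell=n\log\sum_i\lambda_ie^{\ell_i/n}$ and $u_i=(\ell_i-\bar\ell)/n$. By the
concavity of $\det^{1/n}$,
\[
\Delta\ge\bar\ell-\sum_i\lambda_i\ell_i=n\sum_i\lambda_i(e^{u_i}-1-u_i)
\ge\frac n3\sum_i\lambda_i\min\{u_i^2,|u_i|\}.
\]
Hence $\min\{\Delta,\nu\}\ge\frac13\sum_i\lambda_i\omega(\ell_i-\bar\ell)$, and
Lemma~\ref{remainder} gives $\sum_{i,j}\lambda_i\lambda_j\E\,\omega(\ell_i-\ell_j)\le CD$.

Let $i\ne j$ and $|z|^2\le\nu$. By Lemma~\ref{rotation}, the Kullback--Leibler divergence
of the law of $Z_j$ given $Z_i=z$ from the law of $Z_j$ is at most
$C(|z|^2/\nu^2+n/\nu^4)\le C/\nu$. By Pinsker's inequality, each of the events
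$\ell_j\le\mu_j$ and $\ell_j\ge\mu_j$ has conditional probability at least $1/3$. Thus
\[
\E\bigl[\omega(\ell_i-\mu_j)\one_{|Z_i|^2\le\nu}\bigr]\le3\,\E\,\omega(\ell_i-\ell_j).
\]
Since $\P(|Z_i|^2>\nu)\le1/4$, the left side is at least $\frac14\omega(\mu_i-\mu_j)$. It
follows that $\cE_i+\omega(\mu_i-\mu_j)\le C\,\E\,\omega(\ell_i-\ell_j)$. Multiply by
$\lambda_i\lambda_j$ and sum over $i\ne j$.
\end{proof}

\section{A Comparison Inequality between Orders}\label{seccomp}

To pass from the orders $r_i$ to $r$, the known proofs use the worst case over all
densities. We use instead an exact formula involving a variant of the varentropy. For $p$
strictly between $1$ and $s$, define $G$ by
\[
1+(p-1)(s-p)G(u)=\frac{s-p}{s-1}\,e^{(p-1)u}+\frac{p-1}{s-1}\,e^{-(s-p)u}.
\]
Then
\begin{equation}\label{G}
G(0)=G'(0)=0,\qquad e^{-|(s-1)u|}\le G''(u)\le e^{|(s-1)u|}.
\end{equation}

\begin{Lemma}[Varentropy Identity]\label{varentropy}
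Let $X\sim f\in L^s$ and $V(X)=\min_{b\in\R}\E\,G(-\log f(X_p)-b)$. Then
\[
h_p(X)-h_s(X)=\Phi(V(X)),\qquad\text{where}\quad
\Phi(V)=\frac{\log\bigl(1+(p-1)(s-p)V\bigr)}{p-1}.
\]
\end{Lemma}

\begin{proof}
The quantity $1+(p-1)(s-p)\E\,G(-\log f(X_p)-b)$ is a weighted arithmetic mean of
$e^{-(p-1)b}/\!\int\! f^p$ and $e^{(s-p)b}\!\int\! f^s/\!\int\! f^p$. Their geometric mean
with the same weights equals $e^{(p-1)(h_p(X)-h_s(X))}$ for all $b$, and the two numbers
coincide for one value of $b$.
\end{proof}

Given $t_i\in[\lambda_i,1]$, define the order $s_i$ by $s_i'=r'/t_i$. It runs from $r_i$ to
$r$ as $t_i$ runs from $\lambda_i$ to $1$. Our object of study is
\begin{equation}\label{F}
F:=h_r(S)-h_r(X^*)-\sum_i\lambda_i\bigl(h_{s_i}(X_i)-h_{s_i}(X^*)\bigr)
=D+\sum_i\lambda_iJ_i,
\end{equation}
where $J_i=(h_{r_i}-h_{s_i})(X_i)-(h_{r_i}-h_{s_i})(X^*)$.

\begin{Lemma}[Comparison of Orders]\label{compare}
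There is an absolute constant $C_0\ge1$ such that, for regular $X_i$ and
$10n\le M\le\nu/C_0$,
\begin{equation}\label{Ja}
J_i\ge-C\,\frac{t_i-\lambda_i}{\nu}\bigl(n\sqrt{\cE_i}+M\cE_i+e^{-M/10}\bigr).
\end{equation}
If $n$ is fixed, $\eps\to0$ and $\cE_i=O(\eps^2)$, then
$\hat\ell_i=(\ell_i-\mu_i)\one_{|\ell_i-\mu_i|\le1}$ satisfies $\E\hat\ell_i^2=O(\eps^2)$
and
\begin{equation}\label{Jb}
J_i\ge\tfrac12(t_i-\lambda_i)\,\eps\,\E\bigl[(|Z_i|^2-n)\hat\ell_i\bigr]-o(\eps^2).
\end{equation}
\end{Lemma}

\begin{proof}
We may assume $t_i>\lambda_i$. Drop the index $i$, and write $p=r_i$, $\ell$ for
$\ell_i-\mu_i$, and $q=|Z|^2/2$. By the transport equation,
$-\log f(T(Z))=q+\ell/p$ up to a constant. Hence $J=\Phi(V)-\Phi(V^*)$ with
\[
V=\min_b\E\,G(q+\ell/p-b),\qquad V^*=\min_b\E\,G(q-b).
\]
On $[0,\infty)$ the derivative $\Phi'$ has the sign of $\eps$, and
$|\Phi'|\le|s-p|=sp\,(t-\lambda)/\nu$.

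We shall use a tail bound. If $|U|\le C(n+|Z|^2)$, then~\eqref{G} gives
\begin{equation}\label{tail}
\E\bigl[G(U)\one_{|Z|^2>M}\bigr]\le C\,\E\bigl[e^{|Z|^2/20}\one_{|Z|^2>M}\bigr]
\le Ce^{-M/5}\,\E e^{|Z|^2/4}\le Ce^{-M/10},
\end{equation}
because $\E e^{|Z|^2/4}\le2^n$. As $\E(q-n/2)^2\le Cn$, it follows that $V^*\le Cn$.

When $r<1$, log-concavity implies
\begin{equation}\label{growth}
|\ell(z)|\le C(n+|z|^2).
\end{equation}
Indeed, $W(z)=\log\bigl(f_p(0)/f_p(T(z))\bigr)$ is nonnegative and nondecreasing in $|z|$.
Also $\E e^{W(Z)/2}\le2^n$, since $\sqrt{f_p(0)f_p(x)}\le f_p(x/2)$. Thus
$e^{W(z)/2}\P(|Z|\ge|z|)\le2^n$, which gives $W(z)\le C(n+|z|^2)$. Since $\ell$ is
$W-p|z|^2/2$ minus a median of this variable, \eqref{growth} follows. In particular
$\cE\le Cn\le\nu/4$ when $r<1$. When $r>1$ and $\cE>\nu/4$, the bound~\eqref{Ja} follows
from $V\ge0$ and $V^*\le Cn$. So we assume $\cE\le\nu/4$ from now on.

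The event $\Omega=\{|Z|^2\le M,\ |\ell|\le\nu\}$ then has probability at least $1/2$. Let
$b$ minimize $\E[G(q-b)\one_\Omega]$. This minimum is at most $V^*\le Cn$, while
$G(u)\ge\min\{u^2,\nu|u|\}/C$. Markov's inequality therefore gives $|b-n/2|\le C\sqrt n$.
Consequently $\xi=G'(q-b)\one_\Omega/p$ satisfies
\[
\E\xi=0,\qquad|\xi|\le CM,\qquad\E\xi^2\le Cn .
\]
We claim that
\begin{equation}\label{claim}
\sgn(\eps)\bigl(V-V^*-\E[\xi\ell]\bigr)\ge-C\bigl(M\cE+e^{-M/10}\bigr).
\end{equation}

If $r>1$, bound $G$ from below by its tangent at $q-b$ on $\Omega$, and by $0$ elsewhere.
Since $\E\xi=0$,
\[
V\ge\E[G(q-b)\one_\Omega]+\E[\xi\ell]\ge V^*+\E[\xi\ell]-\E[G(q-b)\one_{\Omega^c}].
\]
By~\eqref{tail}, the last expectation is at most $CM^2\cE/\nu+Ce^{-M/10}$.

If $r<1$, then~\eqref{growth} shows that $\Omega=\{|Z|^2\le M\}$ and that
$\ell^2\le CM\omega(\ell)$ on $\Omega$. Taylor's formula on $\Omega$ and~\eqref{tail} on
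its complement give
\[
V\le\E\,G(q+\ell/p-b)\le\E[G(q-b)\one_\Omega]+\E[\xi\ell]+CM\cE+Ce^{-M/10},
\]
and the first term on the right is at most $V^*$. This proves~\eqref{claim}.

On $\Omega$ one has $|\ell|\le\sqrt{n\,\omega(\ell)}+\omega(\ell)$, so
$|\E[\xi\ell]|\le C(n\sqrt\cE+M\cE)$. With~\eqref{claim} this yields~\eqref{Ja}.

For~\eqref{Jb}, take $M=\sqrt\nu$, so that the right side of~\eqref{claim} is $o(\eps)$. We
have $\E\hat\ell^2\le n\cE+\P(|Z|^2>\nu)=O(\eps^2)$ and
$|\E[\xi(\ell-\hat\ell)]|\le CMn\cE=o(\eps)$. Moreover $\P(\Omega)\to1$ and
$\xi=(1+o(1))(q-b)\one_\Omega$ uniformly. Then $\E\xi=0$ forces $b\to n/2$, and so
$\E(\xi-q+n/2)^2\to0$. Hence $\E[\xi\ell]=\E[(q-n/2)\hat\ell]+o(\eps)=O(\eps)$. Finally,
$\Phi$ is monotone and $\Phi'=(1+o(1))(t-\lambda)\eps$ on bounded sets, so~\eqref{claim}
gives~\eqref{Jb}.
\end{proof}

\section{R\'enyi EPIs for Orders near One}\label{secone}

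\subsection{The Order of Magnitude in Every Dimension}

\begin{Theorem}\label{thmunif}
There are absolute constants $\eps_0,C>0$ with the following property. Let $n\ge1$,
$m\ge2$, $0<|r-1|\le\eps_0$ and $\vartheta=\min\{n(r-1)^2,|r-1|\}$. For all weights
$\lambda$ and all independent admissible $X_i$ (log-concave if $r<1$),
\begin{equation}\label{unif}
h_r\Bigl(\sum_i\sqrt{\lambda_i}X_i\Bigr)-\sum_i\lambda_ih_r(X_i)
\ge-Cn\vartheta\,(1-\sigma_2).
\end{equation}
Moreover, $\alpha_n(r)-1$ and $1-c_{n,m}(r)$ both lie between $\vartheta/C$ and
$C\vartheta$.
\end{Theorem}

\begin{proof}
Let $\eta>0$ be a small absolute constant, and suppose first that $10n\le\eta\nu$.
Apply~\eqref{Ja} with $M=\eta\nu$, and use
$n\sqrt{\cE_i}/\nu\le\eta\cE_i+n^2/(\eta\nu^2)$. Since $t_i-\lambda_i\le1-\lambda_i$,
Lemma~\ref{fluct} shows that the terms containing $\cE_i$ in $\sum_i\lambda_iJ_i$ total at
least $-C\eta D$. Fixing $\eta$ with $C\eta\le1/2$, we obtain for regular variables
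\begin{equation}\label{apriori}
F\ge\tfrac12D-C(1-\sigma_2)\,n^2\eps^2 .
\end{equation}
For $t_i=1$ this gives~\eqref{unif}. If $10n>\eta\nu$, then~\eqref{unif} follows
from~\eqref{A}. Indeed, with $k(u)=(1-u)\log(1-u)$, whose second derivative is bounded near
$0$,
\[
-A(\lambda)=\nu\sum_i\bigl(\lambda_ik(1/r')-k(\lambda_i/r')\bigr)\le C(1-\sigma_2)/\nu .
\]
Since $H(\lambda)\ge1-\sigma_2$, the upper bounds on $\alpha_n-1$ and $1-c_{n,m}$ follow
from~\eqref{opt}.

Adding vanishing normal summands shows that $c_{n,m}\le c_{n,2}$. For the lower bounds it
is therefore enough to prove $A_n(\frac12)\le-\vartheta/C$. Suppose that $n|\eps|\le1$, and
let $\chi=(|z|^2-n)/\sqrt{2n}$. Let $\phi$ be the product of a fixed nonnegative smooth
bump function of $\chi$, supported in $[0,1]$, and the quadratic polynomial in $\chi$ for
which
\[
\langle\phi,1\rangle=\langle\phi,\chi\rangle=0,\qquad\langle\phi,\chi^2\rangle=1 .
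\]
The matrix of this linear system is positive definite for each $n$, and has a positive
definite limit by the central limit theorem. Hence $\phi$, its gradient and the operator
norm of its Hessian are bounded uniformly in $n$. So $\gamma(1+a\phi)$ is a log-concave
density for $|a|\le1/C$.

Let $X,Y$ be independent with this density and $S=(X+Y)/\sqrt2$. Since
$\langle\phi,L\rangle=2n$, the expansion~\eqref{hermite} gives
$\langle\phi,u_s\rangle=\frac n{4s'^2}(1+O(\sqrt n/\nu))$ for $|s'|\ge\nu$. Here and in the
rest of this proof the implied constants are absolute. Thus
\[
h_r(X)-h_r(X^*)=-\frac1\eps\log\bigl\langle(1+a\phi)^r,u_r\bigr\rangle
=-\frac{an}{4r'}\bigl(1+O(\sqrt n/\nu)\bigr)+O(a^2).
\]
Next, $\E u_r(S)=1+2a\langle\phi,u_p\rangle+O(a^2n/\nu^2)$ with $p'=2r'$, because the terms
of degree $0$ and $2$ in~\eqref{hermite} do not contribute to the coefficient of $a^2$.
H\"older's inequality (reversed if $r<1$) gives
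\[
h_r(S)-h_r(X^*)\le-r'\log\E u_r(S)=-\frac{an}{8r'}\bigl(1+O(\sqrt n/\nu)\bigr)+O(a^2).
\]
Note that $\sqrt n/\nu\le2\sqrt{\eps_0}$. Choosing $a=-n/(Cr')$ yields
$h_r(S)-h_r(X)\le-n^2\eps^2/C$, as required.

If $n|\eps|>1$, put $n_0=\lfloor1/|\eps|\rfloor$. Take the product of
$\lfloor n/n_0\rfloor$ copies of the example in dimension $n_0$, with normal remaining
coordinates. R\'enyi entropies add, so $h_r(S)-h_r(X)\le-n|\eps|/C$.
\end{proof}

\subsection{The Sharp Second-Order Term}

\begin{Theorem}[R\'enyi EPI beyond Young's Relation]\label{thmsharp}
Fix $n\ge1$ and $m\ge2$. Let $t_i\in[\lambda_i,1]$, $s_i'=r'/t_i$ and $d_i=t_i-\lambda_i$.
As $r\to1$, the infimum of
\[
h_r\Bigl(\sum_i\sqrt{\lambda_i}X_i\Bigr)-\sum_i\lambda_ih_{s_i}(X_i)
\]
over independent admissible $X_i$ (log-concave if $r<1$) equals its value for i.i.d.\
normal variables minus
\begin{equation}\label{gap}
\frac{n(n+2)}{16}\Bigl(\sum_i\lambda_id_i^2
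+\frac{(\sum_i\lambda_i^2d_i)^2}{1-\sigma_3}\Bigr)(r-1)^2+o\bigl((r-1)^2\bigr).
\end{equation}
The error is uniform in the $t_i$, and in $\lambda$ as long as $\min_i\lambda_i$ stays
bounded away from $0$. In particular, for $t_i=1$,
\begin{equation}\label{An}
A_n(\lambda)=-\frac{n+2}8\,\frac{(1-\sigma_2)^2}{1-\sigma_3}\,(r-1)^2+o\bigl((r-1)^2\bigr).
\end{equation}
\end{Theorem}
\noindent The case $d_i=0$ corresponds to the Dembo--Cover--Thomas inequality.

\begin{proof}
It suffices to argue along sequences on which $\eps\to0$ and $\lambda,t$ converge, with
positive limiting weights. We use the same letters for the limits and pass to subsequences
freely. For even, mean-zero $\phi_1,\dots,\phi_m\in L^2(\gamma)$, let
\[
Q(\phi)=\frac12\sum_i\lambda_i\|\phi_i\|^2-\frac12\Bigl\|\sum_iP_i\phi_i\Bigr\|^2
+\frac18\sum_i\lambda_id_i\langle\phi_i,L\rangle .
\]
We show that $\eps^{-2}\inf F\to\min Q$, where $F$ is defined in~\eqref{F}.

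\emph{Step 1: the minimum of $Q$.} On even mean-zero functions
$\|P_i\phi\|\le\lambda_i\|\phi\|$, so the quadratic part of $Q$ is nonnegative. Since
$P_iL=\lambda_i^2L$ and $P_i$ is self-adjoint, the components orthogonal to $L$ can be
dropped. For $\phi_i=a_iL$,
\[
Q=n(n+2)\Bigl(4\sum_i\lambda_ia_i^2-4\bigl(\textstyle\sum_i\lambda_i^2a_i\bigr)^2
+\displaystyle\sum_i\lambda_id_ia_i\Bigr).
\]
This is minimal at $a_i=-\frac18\bigl(d_i+\lambda_i\sum_j\lambda_j^2d_j/(1-\sigma_3)\bigr)$,
and $-\min Q$ is the coefficient of $(r-1)^2$ in~\eqref{gap}. For $d_i=1-\lambda_i$, the
bracket in~\eqref{gap} equals $(1-\sigma_2)^2/(1-\sigma_3)$.

\emph{Step 2: upper bound.} Let $\phi$ be bounded with mean zero,
$X\sim\gamma(1+\eps\phi)$, and $s'=r'/t$ with $0<t\le1$. Expanding
$\langle(1+\eps\phi)^s,u_s\rangle$ by means of~\eqref{hermite} gives
\begin{equation}\label{expand}
h_s(X)-h_s(X^*)=\tfrac12\bigl(\E|X|^2-n\bigr)
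-\eps^2\Bigl(\tfrac12\|\phi\|^2+\tfrac t8\langle\phi,L\rangle\Bigr)+O(|\eps|^3),
\end{equation}
with a constant depending only on $n$ and $\sup|\phi|$. Take $X_i\sim\gamma(1+\eps\phi_i)$
with $\phi_i$ even, mean-zero, smooth and compactly supported. These densities are
log-concave for small $\eps$. The density of $S$ is
$\gamma\,(1+\eps\sum_iP_i\phi_i+O(\eps^2))$ uniformly, and
$\E|S|^2=\sum_i\lambda_i\E|X_i|^2$. So~\eqref{expand} gives $F/\eps^2\to Q(\phi)$. By
density, $\limsup\eps^{-2}\inf F\le\min Q$.

\emph{Step 3: compactness of the transports.} For the lower bound, as $\min Q\le0$, we may
consider regular variables with $F\le0$. Then $D=O(\eps^2)$ by~\eqref{apriori}, and
Lemma~\ref{fluct} gives $\cE_i=O(\eps^2)$ and $\mu_i-\mu_j=O(\eps)$. A common dilation of
the $X_i$ leaves $F,D,\psi,\Delta$ unchanged and shifts all $\ell_i$ by the same constant.
We may thus assume $\mu_i=O(\eps)$, so that $\int_B\min\{\ell_i^2,1\}=O(\eps^2)$ on every
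ball $B$.

The function $\ell_i+r_i|z|^2/2$ is nondecreasing in $|z|$, because $f_i$ is radially
nonincreasing, and it converges locally in measure to $|z|^2/2$. Therefore $\ell_i\to0$
uniformly on compact subsets of $\R^n\setminus\{0\}$, and $\ell_i$ is bounded above on
balls. It follows that $(e^{\ell_i}-1)/\eps$ is bounded in $L^2_{\rm loc}(\R^n)$. Let $k_i$
be its weak limit.

The ratio $(\tau_i(|z|)/|z|)^n$ is the average of $e^{\ell_i}$ over the centered ball of
radius $|z|$. Hence
\[
\frac{T_i(z)-z}{\eps}\longrightarrow v_i(z):=\frac zn\,\bar k_i(z)\qquad(z\ne0),
\]
where $\bar k_i(z)$ is the average of $k_i$ over that ball. By the Cauchy--Schwarz
inequality the left side is $O(|z|^{1-n/2})$ on balls, so the convergence also holds in
$L^2_{\rm loc}$. Hardy's inequality gives $\bar k_i\in L^2_{\rm loc}$. Thus
$v_i\in H^1_{\rm loc}(\R^n)$, with $v_i'$ symmetric and $\dv v_i=k_i$. Finally
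$\tau_i'=e^{\ell_i}(|z|/\tau_i)^{n-1}$. So on compact subsets of $\R^n\setminus\{0\}$ we
have $T_i'\to\I$ uniformly and $(T_i'-\I)/\eps\to v_i'$ weakly in $L^2$.

\emph{Step 4: the limit of the remainder.} By Lemma~\ref{remainder},
$\zeta_\eps=2(\sqrt\psi-1)/\eps$ has bounded second moment. Let $\zeta$ be its weak limit
in $L^2_{\rm loc}(\R^{mn})$. On a compact subset of $(\R^n\setminus\{0\})^m$, Taylor's
formula for $\log\det$ at $\Theta'$ gives
$\Delta=(\frac12+o(1))\sum_i\lambda_i|T_i'-\Theta'|^2$. Remove the set
$\{|\psi-1|>\sqrt{|\eps|}\}$; its probability tends to $0$, so weak $L^2$ limits are not
affected. On what remains,
\[
\rho=\bigl(\tfrac12+o(1)\bigr)
\Bigl(\eps^2\zeta_\eps^2+\sum_i\lambda_i|T_i'-\Theta'|^2\Bigr)
\]
uniformly. Put $w=\sum_i\sqrt{\lambda_i}v_i(z_i)$ and
$w'=\partial w/\partial x=\sum_i\lambda_iv_i'(z_i)$. Since $\rho\ge0$, weak lower
semicontinuity and exhaustion by compact sets give
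\begin{equation}\label{lsc}
\liminf\frac D{\eps^2}\ge\frac12\E\zeta^2+\frac12\sum_i\lambda_i\E|v_i'(Z_i)-w'|^2 .
\end{equation}
In expectations of limit objects the $Z_i$ are i.i.d.\ standard normal. The right side is
finite, so by independence each $v_i'$ lies in $L^2(\gamma)$. By the Gaussian Poincar\'e
inequality $v_i\in H^1(\gamma)$. Set $\phi_i=\delta v_i$, an even mean-zero function in
$L^2(\gamma)$.

It remains to bound $\E\zeta^2$ from below. Let $a(x)$ and $b(y)$ be smooth and compactly
supported, with $\E b(\tilde Y)=0$. By~\eqref{cond} and the independence of
$\tilde X,\tilde Y$,
\begin{equation}\label{test}
\E\Bigl[\frac{\psi-1}\eps\,a(\Theta)\,b(\tilde Y)\Bigr]
+\E\Bigl[\frac{a(\Theta)-a(\tilde X)}\eps\,b(\tilde Y)\Bigr]=0 .
\end{equation}
Both integrands eventually vanish outside a fixed compact set. Indeed, for $y$ in the
support of $b$ and $|x|\ge R$ with $R$ large,
\[
\Theta\cdot\frac x{|x|}\ge\frac12\sum_i\sqrt{\lambda_i}\,
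\tau_i\bigl(\sqrt{\lambda_i}R/2\bigr)\longrightarrow\frac R4 .
\]
As $(\psi-1)/\eps=\zeta_\eps+\eps\zeta_\eps^2/4$ and $(\Theta-x)/\eps\to w$ in
$L^2_{\rm loc}$, the limit of~\eqref{test} is $\E[\zeta ab]+\E[(\nabla a\cdot w)\,b]=0$.
Equivalently $\E[(\zeta+\delta w)ab]=0$, where $\delta$ acts in the variable $x$. So
$\zeta+\delta w$ is a function of $x$ alone, and
\[
\E\zeta^2\ge\E(\delta w)^2-\E\bigl(\E[\delta w\mid\tilde X]\bigr)^2 .
\]
Integration by parts in each $z_i$ gives
$\E[\nabla a(\tilde X)\cdot w]=\sum_i\E[a(\tilde X)\phi_i(Z_i)]$, whence
$\E[\delta w\mid\tilde X]=\sum_iP_i\phi_i(\tilde X)$. Since the $v_i$ are odd,
\eqref{delta} gives $\E(\delta w)^2=\sum_i\lambda_i\|v_i\|^2+\E|w'|^2$. The last sum
in~\eqref{lsc} equals $\sum_i\lambda_i\|v_i'\|^2-\E|w'|^2$. Adding these and
using~\eqref{delta} again,
\begin{equation}\label{Dlim}
\liminf\frac D{\eps^2}\ge\frac12\sum_i\lambda_i\|\phi_i\|^2
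-\frac12\Bigl\|\sum_iP_i\phi_i\Bigr\|^2 .
\end{equation}

\emph{Step 5: the linear term.} The functions $\hat\ell_i/\eps$ have bounded second
moments, and converge weakly to $k_i$ minus a constant on compact subsets of
$\R^n\setminus\{0\}$. So~\eqref{Jb} gives
\[
\liminf\frac{J_i}{\eps^2}\ge\frac{d_i}2\bigl\langle\dv v_i,\,|z|^2-n\bigr\rangle
=\frac{d_i}2\bigl\langle v_i,\,(|z|^2-n-2)z\bigr\rangle
=\frac{d_i}8\langle\phi_i,L\rangle,
\]
because $\nabla L=4(|z|^2-n-2)z$. With~\eqref{F} and~\eqref{Dlim}, this shows
$\liminf F/\eps^2\ge Q(\phi)\ge\min Q$.
\end{proof}

\begin{Corollary}[Optimal Exponent and Constant]\label{cor}
Fix $n\ge1$ and $m\ge2$. For admissible variables (log-concave if $r<1$), the
expansions~\eqref{main} hold as $r\to1$. For fixed $0<\alpha<1$, the best constant in
$N_r^\alpha(\sum_iX_i)\ge c\sum_iN_r^\alpha(X_i)$ is
\[
c=m^{\alpha-1}\Bigl(1-\alpha\,\frac{n+2}8\,\frac{m-1}{m+1}(r-1)^2
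+o\bigl((r-1)^2\bigr)\Bigr).
\]
\end{Corollary}

\begin{proof}
For $m=2$, \eqref{An} reads
$A_n(\lambda)=-\frac{n+2}6\lambda(1-\lambda)\eps^2+o(\eps^2)$. The function
\[
\frac{H(\lambda)}{\lambda(1-\lambda)}
=\frac{-\log\lambda}{1-\lambda}+\frac{-\log(1-\lambda)}\lambda
\]
is convex and symmetric, has minimum $4\log2$, and tends to infinity at both endpoints. By
Theorem~\ref{thmunif}, $|A_n|/H\le Cn\eps^2\lambda(1-\lambda)/H$. So fixed small
neighborhoods of the endpoints can be ignored in~\eqref{opt}, and the expansion of
$\alpha_n$ follows.

For general $m$, write $1-\sigma_3=\sum_i\lambda_i(1-\lambda_i)(1+\lambda_i)$. The
Cauchy--Schwarz inequality and concavity give
\[
\frac{(1-\sigma_2)^2}{1-\sigma_3}\le\sum_i\frac{\lambda_i(1-\lambda_i)}{1+\lambda_i}
\le\frac{m-1}{m+1},
\]
with equality for equal weights. Weights near the boundary are handled by induction on $m$,
starting from $c_{n,1}=1$. Suppose, say, that $\lambda_m\le\eta$. Grouping the first $m-1$
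variables and applying Theorem~\ref{thmunif} to two summands gives
$A_n(\lambda)\ge\log c_{n,m-1}-Cn\eta\eps^2$. Since $\frac{m-2}m<\frac{m-1}{m+1}$, these
weights do not affect the infimum in~\eqref{opt} when $\eta$ is small. This proves the
expansion of $c_{n,m}$. The last statement follows from Lemma~\ref{linear}, since equal
weights maximize $H$ and minimize $A_n$ up to $o(\eps^2)$.
\end{proof}

\begin{Remark}
The densities in Step~2 are smooth, even and log-concave, and can be taken identical when
the weights are equal. Restricting~\eqref{epi} to such densities therefore does not
change~\eqref{main}.
\end{Remark}

\section{R\'enyi EPIs for Orders $>1$ in High Dimension}\label{sechigh}

Now fix any $r>1$ and take $m=2$. Li's exponent~\cite{Li} is given by
\[
\frac{\log2}{\alpha(r)}=\log 2+A(\tfrac12)
=\log2+\frac{(r+1)\log\frac{r+1}2-r\log r}{r-1}.
\]
In this regime we decompose the densities into spheres. We need a case of the
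Carlson--Levin inequality~\cite{Levin}, whose short proof is recalled.

\begin{Lemma}\label{carlson}
For $0<\lambda<1$ and any density $f\in L^r(0,\infty)$,
\[
\int_0^\infty u^{-\lambda/r'}f(u)\d u\le K(\lambda)\|f\|_r^\lambda,\qquad
K(\lambda)=e^{H(\lambda)}\Bigl(\int_0^1(u^{-\lambda/r'}-1)^{r'}\d u\Bigr)^{\lambda/r'},
\]
with equality for $f\propto(u^{-\lambda/r'}-1)_+^{r'-1}$. Moreover
$K(\frac12)^{2r'}=2\sqrt\pi\,\Gamma(r'+1)/\Gamma(r'+\frac12)$.
\end{Lemma}

\begin{proof}
Let $I_k=\int_0^1(u^{-\lambda/r'}-1)^k\d u
=\frac{r'}\lambda\mathrm B(\frac{r'}\lambda-k,k+1)$. For $u_0>0$, H\"older's inequality
applied to $(u^{-\lambda/r'}-u_0^{-\lambda/r'})_+$ bounds the integral by
$u_0^{-\lambda/r'}(1+x)$, where $x=(u_0I_{r'})^{1/r'}\|f\|_r$. Choose $u_0$ so that
$x=\lambda/(1-\lambda)$. For the stated $f$ and $u_0=1$ there is equality, and
$x=I_{r'}/I_{r'-1}=\lambda/(1-\lambda)$. The value of $K(\frac12)$ follows from the
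duplication formula.
\end{proof}

\begin{Theorem}\label{thmhigh}
For fixed $r>1$, as $n\to\infty$,
\[
\frac1{\alpha_n(r)}=\frac1{\alpha(r)}+\frac{\log n+\kappa(r)+o(1)}{n\log2},
\]
where
\[
\kappa(r)=\frac{(3r-1)\log r-(4r-1)\log\frac{r+1}2}{r-1}
+2\log\frac{\Gamma(r'+\frac12)}{\Gamma(r'+1)}-\log8 .
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: a bound for each $n>r+2$.} Let $\xi_1,\xi_2$ be independent and uniform on
the unit sphere. Then $\theta=\xi_1\cdot\xi_2$ has density $k_n(1-\theta^2)^{(n-3)/2}$,
with $k_n\sim\sqrt{n/2\pi}$. If $\beta_n$ is the volume of the unit ball, the density of
$a\xi_1+b\xi_2$ is
\begin{equation}\label{spheres}
g_{a,b}(x)=\frac{k_n(1-\theta^2)^{(n-3)/2}}{n\beta_n\,ab\,|x|^{n-2}},\qquad
|x|^2=a^2+b^2+2ab\theta,\quad|\theta|<1 .
\end{equation}
For $0<\mu<1$ put $\lambda=(1+(n-2)\mu)/n$ and
\begin{gather*}
R_\mu(\theta)=\inf_{a,b>0}\frac{a^2+b^2+2ab\theta}{a^{2\mu}b^{2(1-\mu)}}\ \ge1-|\theta|,\\
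B_n(\mu)=k_n^r\,n^{-\eps}\int_{-1}^1(1-\theta^2)^{r(n-3)/2}R_\mu(\theta)^{-\eps(n-2)/2}
\d\theta .
\end{gather*}
Writing $\|g_{a,b}\|_r^r=\E\,g_{a,b}^{\,\eps}(a\xi_1+b\xi_2)$ gives
\[
\|g_{a,b}\|_r\le B_n(\mu)^{1/r}(\beta_na^n)^{-\lambda/r'}(\beta_nb^n)^{-(1-\lambda)/r'} .
\]
There is equality for $\mu=\frac12$ and $a=b$, since $R_{1/2}(\theta)=2+2\theta$.

Let $X\sim f_1$ and $Y\sim f_2$ be independent and radial. The density of $X+Y$ is
$g=\E\,g_{|X|,|Y|}$, and the density of $\beta_n|X|^n$ has the same $L^r$ norm as $f_1$.
Minkowski's inequality and Lemma~\ref{carlson} give
\begin{equation}\label{mink}
\|g\|_r\le B_n(\mu)^{1/r}K(\lambda)K(1-\lambda)\,\|f_1\|_r^\lambda\|f_2\|_r^{1-\lambda}.
\end{equation}
By rearrangement and scaling, this means that
\begin{equation}\label{explicit}
\frac n2\bigl(A_n(\lambda)+H(\lambda)\bigr)\ge-\frac1\eps\log B_n(\mu)
-r'\log\bigl(K(\lambda)K(1-\lambda)\bigr).
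\end{equation}

\emph{Step 2: Laplace's method.} The integrand of $B_n(\mu)$ is
$e^{n\Psi_\mu/2}(1-\theta^2)^{-3r/2}R_\mu^\eps$, where
$\Psi_\mu=r\log(1-\theta^2)-\eps\log R_\mu$. For $\mu=\frac12$, the function $\Psi_\mu$ is
strictly concave, with maximum at $\theta_0=-\eps/(r+1)$ and
$\Psi_\mu''(\theta_0)=-(r+1)^3/(4r)$. Also, the infimum defining $R_{1/2}$ is attained only
at $a/b=1$, and is nondegenerate. The bound $R_\mu\ge1-|\theta|$ makes small neighborhoods
of $\theta=\pm1$ negligible, uniformly in $\mu$. Hence for $\mu$ near $\frac12$ the joint
maximization in $(a/b,\theta)$ has a unique nondegenerate solution, which depends smoothly
on $\mu$ and is the only critical point near $(1,\theta_0)$.

To identify it, let $\Sigma$ be the Gram matrix of $a\xi_1,b\xi_2$, let
$(\mu_1,\mu_2)=(\mu,1-\mu)$, and let $r_i'=r'/\mu_i$. The function to be maximized is
\[
r\log\det\Sigma-\eps\log(\one^{t}\Sigma\one)-\sum_i\frac r{r_i}\log\Sigma_{ii},
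\qquad\one=(1,1)^t .
\]
The matrix with $\Sigma^{-1}=\mathrm{diag}(1/\mu_i)+\eps\one\one^t$ has
$\Sigma_{ii}=\mu_i/r_i$, $\one^t\Sigma\one=1/r$ and $\det\Sigma=\mu_1\mu_2/r$. It is a
critical point, and corresponds to $(1,\theta_0)$ when $\mu=\frac12$. Substitution gives
$\max\Psi_\mu=-\eps(A(\mu)+H(\mu))$. Laplace's method now yields, as $n\to\infty$ and
$\mu\to\frac12$,
\[
B_n(\mu)\sim(2\pi n)^{-\eps/2}\,2^\eps\,r^{(1-3r)/2}\Bigl(\frac{r+1}2\Bigr)^{2r-1/2}
e^{-n\eps(A(\mu)+H(\mu))/2}.
\]
Insert this in~\eqref{explicit}. Since $\lambda-\mu=(1-2\mu)/n=o(1/n)$, we get
\begin{equation}\label{lowhigh}
A_n(\lambda)\ge A(\lambda)+\frac{\log n+\kappa(r)+o(1)}n
\qquad\bigl(n\to\infty,\ \lambda\to\tfrac12\bigr).
\end{equation}

\emph{Step 3: sharpness at $\lambda=\frac12$.} Let $U_1,U_2$ be independent of each other
and of $\xi_1,\xi_2$, with the extremal density of Lemma~\ref{carlson}. Let
$X=U_1^{1/n}\xi_1$ and $Y=U_2^{1/n}\xi_2$. By H\"older's inequality,
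\[
\frac{\|g\|_r}{\|g_{1,1}\|_r}\ge
\frac{\E\,g_{1,1}^{\,\eps}(X+Y)}{\E\,g_{1,1}^{\,\eps}(\xi_1+\xi_2)} .
\]
When the law of $\theta$ is weighted by $g_{1,1}^{\,\eps}(\xi_1+\xi_2)$, it concentrates at
$\theta_0$, by Step~2. By~\eqref{spheres},
$g_{1,1}(x)\propto|x|^{-1}(1-|x|^2/4)_+^{(n-3)/2}$. For fixed $U_1,U_2$,
\[
|X+Y|^2=(2+2\theta)\Bigl(1+\frac{\log(U_1U_2)}n\Bigr)+O(n^{-2}).
\]
Hence $g_{1,1}^{\,\eps}(X+Y)/g_{1,1}^{\,\eps}(\xi_1+\xi_2)\to(U_1U_2)^{-1/(2r')}$ as
$n\to\infty$ and $\theta\to\theta_0$. Fatou's lemma gives
$\liminf\|g\|_r/\|g_{1,1}\|_r\ge\bigl(\E\,U_1^{-1/(2r')}\bigr)^2$. By the equality cases
noted above, the ratio of the two sides of~\eqref{mink} tends to $1$. So~\eqref{lowhigh} is
an equality for $\lambda=\frac12$.

\emph{Step 4: the exponent.} Li~\cite{Li} proved that $|A|/H$ is increasing on
$(0,\frac12]$; it is strictly so, being analytic and nonconstant. Since $A_n\ge A$ and
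$A_n(\frac12)\to A(\frac12)$, near-minimizers of $A_n/H$ in~\eqref{opt} tend to $\frac12$.
Along them, \eqref{lowhigh} and $H\le\log2$ give
\[
\frac{A_n(\lambda)}{H(\lambda)}\ge\frac{A(\frac12)}{\log2}
+\frac{\log n+\kappa(r)+o(1)}{n\log2}.
\]
By Step~3 this value is attained at $\lambda=\frac12$.
\end{proof}

\section{Conclusion}\label{secconc}

The two terms discarded in the transport proof of the Dembo--Cover--Thomas inequality add
up, in the limit $r\to1$, to the full second variation at the normal density. Keeping them
determines the optimal exponent, and the optimal constant for a fixed number of variables,
to second order at $r=1$ in each dimension. It also shows that near $r=1$ the dimension-free
losses have the right order of magnitude only when $n|r-1|$ is bounded below. For fixed
$r>1$, the optimal exponent approaches its dimension-free limit at the rate $(\log n)/n$.

We have not determined $\alpha_n(r)$ or $c_{n,m}(r)$ exactly for a given pair $(n,r)$, nor
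computed the absolute constants of Theorem~\ref{thmunif}. For $r<1$ our proofs need
log-concavity, which enters through~\eqref{growth}. A natural next step is to find the sharp
asymptotics in the transition regime, where $n\to\infty$ with $n(r-1)$ fixed.

\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, A mathematical theory of communication,
\emph{Bell Syst. Tech. J.} 27 (1948).
\bibitem{BM} S.~G. Bobkov and A.~Marsiglietti, Variants of the entropy power inequality,
\emph{IEEE Trans. Inf. Theory} 63 (2017).
\bibitem{LMM} J.~Li, A.~Marsiglietti and J.~Melbourne, Further investigations of R\'enyi
entropy power inequalities and an entropic characterization of $s$-concave densities,
arXiv:1901.10616.
\bibitem{BC} S.~G. Bobkov and G.~P. Chistyakov, Entropy power inequality for the R\'enyi
entropy, \emph{IEEE Trans. Inf. Theory} 61 (2015).
\bibitem{RS} E.~Ram and I.~Sason, On R\'enyi entropy power inequalities,
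\emph{IEEE Trans. Inf. Theory} 62 (2016).
\bibitem{Li} J.~Li, R\'enyi entropy power inequality and a reverse,
\emph{Studia Math.} 242 (2018), 303--319.
\bibitem{MM} A.~Marsiglietti and J.~Melbourne, On the entropy power inequality for the
R\'enyi entropy of order $[0,1]$, \emph{IEEE Trans. Inf. Theory} 65 (2019).
\bibitem{Rioul18} O.~Rioul, R\'enyi entropy power inequalities via normal transport and
rotation, \emph{Entropy} 20 (2018); arXiv:1807.02622.
\bibitem{DCT} A.~Dembo, T.~M. Cover and J.~A. Thomas, Information theoretic inequalities,
\emph{IEEE Trans. Inf. Theory} 37 (1991).
\bibitem{WuLi} H.~Wu and Y.~Li, Dimension-uniform sharpness in R\'enyi entropy power
inequalities, arXiv:2612.24538.
\bibitem{WM} L.~Wang and M.~Madiman, Beyond the entropy power inequality, via
rearrangements, \emph{IEEE Trans. Inf. Theory} 60 (2014).
\bibitem{JLPP} B.~Jaye, G.~V. Livshyts, G.~Paouris and P.~Pivovarov, Remarks on the R\'enyi
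entropy of a sum of IID random variables, arXiv:1904.08038.
\bibitem{Rioul17} O.~Rioul, Yet another proof of the entropy power inequality,
\emph{IEEE Trans. Inf. Theory} 63 (2017).
\bibitem{Barthe} F.~Barthe, Optimal Young's inequality and its converse: a simple proof,
\emph{Geom. Funct. Anal.} 8 (1998).
\bibitem{CFP} T.~A. Courtade, M.~Fathi and A.~Pananjady, Quantitative stability of the
entropy power inequality, \emph{IEEE Trans. Inf. Theory} 64 (2018).
\bibitem{Christ} M.~Christ, A sharpened Hausdorff--Young inequality, arXiv:1406.1210.
\bibitem{BMclt} S.~G. Bobkov and A.~Marsiglietti, Asymptotic behavior of R\'enyi entropy in
the central limit theorem, arXiv:1802.10212.
\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed.,
Springer, 2006.
\bibitem{Levin} V.~I. Levin, Exact constants in inequalities of the Carlson type,
\emph{Dokl. Akad. Nauk SSSR} 59 (1948).
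\end{thebibliography}

\end{document}
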